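# Which Equilibria Survive a Vanishing Price of Power? Multiple Strategic Information Providers with Linear Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several senders commit to costless signals about a Gaussian state and all losses are quadratic, there is often a continuum of equilibria, and full revelation is always among them. We ask which equilibria remain when the senders use linear encoders over independent noisy channels and pay a vanishing price for power. At all positive prices, the pure equilibrium outcomes correspond exactly to the stationary points of one fixed matrix function on a convex set. If prices vanish with fixed ratios, then for almost all sender objectives only finitely many posteriors survive. If, in addition, the receiver's action responds to every direction of the state, we identify the survivors through a Schatten-1/2 minimization problem. If instead each price is negligible against the square of the next, then, under a nondegeneracy condition, every equilibrium converges to the output of the sequential algorithm of Velicheti, Bastopcu and Başar, run from the cheapest sender to the most expensive. The exponent two is sharp. In an example with two opposed senders, the receiver learns its target perfectly in the limit of such separated prices and learns nothing about it in the limit of equal prices.

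## I. Introduction

A fusion center that collects reports from self-interested sensors would like to know how much it will learn. Models with free and noiseless signals often cannot tell it. If all sensors send the same message, none can withhold anything by deviating, so even sensors that agree on what to hide may reveal everything in equilibrium. On a real link, repeating another sensor's message consumes power, and the copies arrive with independent noise. Which equilibria withstand an arbitrarily small amount of this friction?

The model of disclosure under commitment goes back to [2], and its Gaussian quadratic version with one sender is solved in [3], [4]. References [5], [6] show that competition tends to increase revelation when signal spaces are rich, and [7] obtains full revelation in most zero-sum games with conditionally independent signals. An additional sender can also harm the receiver [8], in particular by discouraging costly information acquisition [9].

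Our starting point is the multi-sender Gaussian game of Velicheti, Bastopcu and Başar [1]. They characterize *stable* posteriors, to which no sender wishes to add information. They then compute up to $m!$ equilibria by processing the $m$ senders in some order. In [1] the order is a computational device with no strategic meaning, and the resulting equilibria generally lie in a much larger set.

The friction that we add is the soft power constraint studied for one sender in [10] and, more recently, in [11]. With several senders, precision becomes a privately provided public good, as in [12], [13]. Here the good is a matrix, and a direction that one sender values may be harmful to another. To our knowledge, equilibrium selection by this friction has not been studied.

Our contributions concern pure equilibria in linear encoders.

1. At any positive prices, equilibrium outcomes correspond to the stationary points of a function that does not depend on the game. The senders' objectives enter only through a convex constraint (Theorem 1).
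2. Let prices vanish with fixed ratios. For every receiver and almost all senders, finitely many posteriors survive (Theorem 2). If the receiver responds to all directions of the state, then for almost all senders an explicit system describes the survivors exactly, and one survivor hides as many dimensions as any stable posterior does (Theorem 3).
3. Let the vanishing prices satisfy $c_i=o(c_{i+1}^2)$. If the order $1,\dots,m$ is regular, all equilibria converge to the posterior that [1] computes for this order (Theorem 4). The conclusion fails if $o$ is replaced by $O$ (Proposition 2).
4. In the many-sender example of [1] with independent coordinates, the receiver's limiting error has order $m^{-1}$ under cooperation, $m^{-3}$ in symmetric equilibria at equal prices, and $2^{-m}$ at separated prices (Proposition 3).

The genericity proofs follow the transversality and semialgebraic methods of [14], [15].

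Section II sets up the game, and Section III solves it at positive prices. Sections IV and V take the two limits. Section VI works out the examples, and Section VII concludes.

*Notations.* We write $[m]=\{1,\dots,m\}$, and $\mathbb S$ for the symmetric $p\times p$ matrices. The range of a matrix is $\mathcal R(\cdot)$, and $\|\cdot\|$ is the Euclidean or operator norm. For a subspace $H$, $\Pi_H$ is the orthogonal projection onto $H$, and $V|_H$ is $\Pi_HV\Pi_H$ viewed as an operator on $H$. The positive and negative parts of $T\in\mathbb S$ are $T^+,T^-\succeq O$. Scalar functions act on symmetric matrices through their eigenvalues.

## II. System Model and Problem Formulation

There are $m$ senders, who observe a zero-mean Gaussian state $\boldsymbol x\in\mathbb R^p$ with positive definite covariance, and a receiver $r$, who takes an action $\boldsymbol u$. After a change of coordinates, $\boldsymbol x\sim\mathbb N(0,I)$. Player $i\in[m]\cup\{r\}$ has loss $\|Q_i\boldsymbol x+R_i\boldsymbol u\|^2$, and $R_r^\top R_r$ is invertible.

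The senders simultaneously commit to matrices $L_i\in\mathbb R^{p\times p}$. The receiver observes these matrices and the signals
$$\boldsymbol y_i=L_i\boldsymbol x+\boldsymbol w_i ,$$
where the $\boldsymbol w_i\sim\mathbb N(0,I)$ are independent of each other and of $\boldsymbol x$. In addition to its loss, sender $i$ pays $c_i\mathbb E\|L_i\boldsymbol x\|^2$, with $c_i>0$. A channel with noise variance $\sigma_i^2$ and power price $\pi_i$ reduces to this model with $c_i=\pi_i\sigma_i^2$. A vanishing price is therefore equivalent to vanishing noise.

The receiver plays $\boldsymbol u=-D\hat{\boldsymbol x}$, where $D=(R_r^\top R_r)^{-1}R_r^\top Q_r$ and $\hat{\boldsymbol x}$ is the posterior mean. Put
$$G_i=L_i^\top L_i,\qquad K=I+\sum_iG_i,\qquad E=K^{-1}.$$
Then $K$ is the receiver's precision, $E$ is its error covariance, and $I-E$ is the covariance of $\hat{\boldsymbol x}$. Expanding the square and using $\mathbb E[\boldsymbol x\hat{\boldsymbol x}^\top]=I-E$, the cost of sender $i$ is, up to a constant,
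$$J_i=-\operatorname{Tr}(V_iE)+c_i\operatorname{Tr}G_i,\qquad V_i=\Lambda_i^\top\Lambda_i-\Lambda_i^\top Q_i-Q_i^\top\Lambda_i,\quad \Lambda_i=R_iD. \tag{1}$$
An *equilibrium* is a pure Nash equilibrium of (1) in the strategies $G_i\succeq O$.

Each $V_i$ belongs to the linear space
$$\mathcal V=\{V\in\mathbb S: h^\top Vh=0\text{ for all }h\in\ker D\}.$$
Every element of $\mathcal V$ arises from $R_i=R_r$ and some $Q_i$. "Almost every game" refers to Lebesgue measure on the tuples $V=(V_1,\dots,V_m)\in\mathcal V^m$, with the receiver fixed.

**Definition 1** ([1, Lemma 6]). A matrix $O\preceq E\preceq I$ is *stable* if $EV_iE\succeq O$ for all $i$, that is, if every $V_i$ is positive semidefinite on $\mathcal R(E)$.

In the costless game, every stable projection $\Pi_H$ is an equilibrium error covariance, obtained when all senders transmit $\Pi_{H^\perp}\boldsymbol x$. If all $V_i$ are positive definite on $H$, all nearby subspaces are stable too. This is the continuum from which we select.

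## III. Multi-Sender Disclosure with Priced Power

### A. Best responses

The cost (1) need not be convex in $G_i$. Nevertheless, the first-order conditions are sufficient.

**Lemma 1.** Let $M_i=c_iK^2+V_i$. The strategy $G_i$ is a best response if and only if
$$M_i\succeq O,\qquad M_iEG_i=O. \tag{2}$$
In that case it is the only best response, and $V_i$ is negative definite on $\mathcal R(EG_i)$.

**Proof.** The gradient of $J_i$ in $G_i$ is $c_iI+EV_iE=EM_iE$. Hence (2) is the necessary condition for a minimum over the semidefinite cone.

Conversely, assume (2), and let a deviation $G_i'$ produce $K'$ and $E'$. Put $E_0=(K-G_i)^{-1}$. Since $E_0-E=EG_iE_0$, we have $M_iE=M_iE_0$. Substituting $V_i=M_i-c_iK^2$ into (1) gives
$$J_i'-J_i=\operatorname{Tr}\big(M_i(E_0-E')\big)+c_i\operatorname{Tr}\big((K-K')E'(K-K')\big).$$
The first term is nonnegative because $E'\preceq E_0$. The second is positive unless $G_i'=G_i$. Finally, $M_iw=0$ implies $w^\top V_iw=-c_i\|Kw\|^2$. ∎

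By (2), every equilibrium satisfies $EV_iE\succeq-c_iI$. Thus every limit of equilibrium error covariances under vanishing prices is stable.

### B. A variational characterization

Define
$$\Phi(Y)=2\operatorname{Tr}Y^{1/2}-\log\det Y,\qquad \mathcal Y=\{Y\succ O: c_iY+V_i\succeq O\text{ for all }i\}.$$
A point $Y\in\mathcal Y$ is *stationary* if $\operatorname{Tr}(\nabla\Phi(Y)(Y'-Y))\ge0$ for all $Y'\in\mathcal Y$.

**Theorem 1.** A matrix $K\succ O$ is the precision of an equilibrium if and only if $K^2$ is a stationary point of $\Phi$ on $\mathcal Y$. An equilibrium always exists.

**Proof.** Set $Z_i=EG_iE$. The identity $\sum_iG_i=K-I$ becomes $\sum_iZ_i=E-E^2$. By Lemma 1, equilibria are therefore in bijection with the solutions $K\succ O$, $Z_1,\dots,Z_m$ of
$$Z_i\succeq O,\quad c_iK^2+V_i\succeq O,\quad (c_iK^2+V_i)Z_i=O,\quad \sum_iZ_i=E-E^2. \tag{3}$$
At $Y=K^2$ we have $\nabla\Phi(Y)=Y^{-1/2}-Y^{-1}=E-E^2$. Thus (3) is the Karush–Kuhn–Tucker system of $\Phi$ on $\mathcal Y$. Large multiples of $I$ are strictly feasible, so this system is equivalent to stationarity.

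The function $2\sqrt y-\log y$ is positive and tends to infinity at both ends of $(0,\infty)$. Hence $\Phi$ attains its minimum on $\mathcal Y$, and a minimizer is stationary. ∎

The first three conditions in (3) have the form of the optimality conditions for quantum hypothesis testing [16]. Theorem 1 shows that equilibrium outcomes depend on the senders only through $\mathcal Y$. It also gives two cases of uniqueness.

**Corollary 1.** The equilibrium precision is unique in each of the following cases.

(a) $V_1/c_1\preceq V_i/c_i$ for all $i$. Then $K=\max(1,-V_1/c_1)^{1/2}$.

(b) $V_i\preceq O$ for all $i$.

**Proof.** In (a), $\mathcal Y$ is the same as when sender 1 is alone. The stated $K$, with $G_1=K-I$, satisfies (2), and Lemma 1 gives uniqueness.

In (b), use the variable $X=Y^{-1}$. The constraints become $(-V_i)^{1/2}X(-V_i)^{1/2}\preceq c_iI$, which are convex in $X$. The objective becomes $\operatorname{Tr}f(X)$ with $f(x)=2x^{-1/2}+\log x$. Since $f''>0$ on $(0,1]$, it is strictly convex on $\{O\prec X\preceq I\}$. Every equilibrium has $X=E^2$ in this set, so there is at most one stationary point. ∎

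In particular, identical senders with equal prices reveal exactly what one of them would reveal alone.

### C. Nonlinear deviations

Charge a $C^1$ encoder $\eta$ with bounded Jacobian the amount $c_i\mathbb E\operatorname{Tr}(\nabla\eta^\top\nabla\eta)$. This is a Fisher information cost [17], and it agrees with the power cost on linear encoders.

**Proposition 1.** Under this cost, no sender gains by deviating from an equilibrium to such an encoder.

**Proof.** Let $\bar G=\mathbb E[\nabla\eta^\top\nabla\eta]$ and $K_0=K-G_i$, and let $E'$ be the error covariance after the deviation. The gradient in $\boldsymbol x$ of the joint log-density is
$$\boldsymbol s=-\boldsymbol x+\sum_{j\ne i}L_j^\top\boldsymbol w_j+\nabla\eta^\top\boldsymbol w_i .$$
Thus $\mathbb E[\boldsymbol s\boldsymbol s^\top]=K_0+\bar G$, and integration by parts gives $\mathbb E[(\boldsymbol x-\hat{\boldsymbol x})\boldsymbol s^\top]=-I$. Cauchy–Schwarz yields the van Trees inequality $E'\succeq(K_0+\bar G)^{-1}$.

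Also $E'\preceq K_0^{-1}$, since the receiver can ignore $\boldsymbol y_i$. Hence $G'=E'^{-1}-K_0$ satisfies $O\preceq G'\preceq\bar G$. The linear strategy $G'$ produces the same error covariance at no greater cost. ∎

## IV. Vanishing Prices with Fixed Ratios

Let $c_i=\epsilon^2\bar c_i$ with $\bar c_i>0$ fixed. Replacing $V_i$ by $V_i/\bar c_i$, we may assume that $c_i=\epsilon^2$.

**Definition 2.** A matrix *survives* if it is a limit of equilibrium error covariances along some sequence $\epsilon\downarrow0$.

Survivors exist by compactness, and they are stable. We use three standard facts about semialgebraic sets [18].

- If all fibers of a semialgebraic map over a set $B$ have dimension at most (at least) $k$, then the preimage of $B$ has dimension at most (at least) $\dim B+k$. The points whose fiber has a given dimension form a semialgebraic set.
- For a nonempty semialgebraic set $C$, $\dim(\bar C\setminus C)<\dim C$.
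- A semialgebraic family of nonempty sets indexed by an interval has a semialgebraic selection that is $C^1$ outside finitely many points.

### A. Finitely many posteriors survive

**Theorem 2.** For every receiver and almost every game, there are finitely many equilibria for each sufficiently small $\epsilon$, and finitely many survivors.

**Proof.** Let $\mathcal E$ be the semialgebraic set of pairs $(G,V)$ such that $V\in\mathcal V^m$ and $G$ is an equilibrium at unit prices. The profiles with $\operatorname{rank}G_i=r_i$ form a set of dimension $\sum_id(r_i)$, where $d(r)=pr-r(r-1)/2$.

Fix such a profile, and suppose that it is an equilibrium of some game. By Lemma 1, the subspace $\mathcal R(EG_i)$ meets $\ker D$ only in $0$. Condition (2) prescribes $V_iw=-K^2w$ on this subspace. Write the bilinear form $V_i$ in a basis that contains bases of $\mathcal R(EG_i)$ and $\ker D$. The prescription fixes $d(r_i)$ entries, none of which lies in the block that vanishes on $\mathcal V$. So the fiber of $\mathcal E$ over $G$ has dimension at most $\dim\mathcal V^m-\sum_id(r_i)$.

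It follows that $\dim\mathcal E\le\dim\mathcal V^m$. The set $\mathcal B$ of games with infinitely many equilibria at unit prices therefore has smaller dimension than $\mathcal V^m$, and is null.

The equilibria of $V$ at price $\epsilon^2$ are those of $V/\epsilon^2$ at unit prices. By Fubini's theorem, for almost every $V$ the set $\{\epsilon>0:V/\epsilon^2\in\mathcal B\}$ is null. Being semialgebraic, it is finite. For some $\epsilon_0>0$, the set $C$ of equilibrium pairs $(\epsilon,E)$ with $0<\epsilon<\epsilon_0$ thus has finite fibers over $\epsilon$, so $\dim C\le1$. Each survivor $E$ gives a point $(0,E)$ of the finite set $\bar C\setminus C$. ∎

### B. Identifying the survivors

Rescale (3) by $A=\epsilon K$ and $U_i=Z_i/\epsilon$, and write $U=\sum_iU_i$. This leads to the following system in symmetric matrices, which also makes sense at $\epsilon=0$:
$$U_i\succeq O,\quad A^2+V_i\succeq O,\quad (A^2+V_i)U_i=O,\quad A-\tfrac12(A^2U+UA^2)=\epsilon I. \tag{4}$$
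In an eigenbasis of $A$, the last equation reads $a_j=\epsilon+a_j^2U_{jj}$ and $(a_j^2+a_k^2)U_{jk}=0$ for $j\ne k$. Every solution with $\epsilon\ge0$ therefore satisfies
$$A\succeq\epsilon I,\qquad AU=UA,\qquad A^2U=A-\epsilon I,\qquad O\preceq AU\preceq I. \tag{5}$$
For $\epsilon>0$, the solutions of (4) are in bijection with the equilibria, and $E=I-AU$. For $\epsilon=0$, we have $I-AU=\Pi_{\ker A}$.

As the last step of the proof below shows, (4) with $\epsilon=0$ is the Karush–Kuhn–Tucker system at $Y=A^2$, among matrices of the same rank, for
$$\min\ \operatorname{Tr}Y^{1/2}\quad\text{subject to}\quad Y\succeq O,\quad Y+V_i\succeq O\ \ (i\in[m]). \tag{6}$$

**Theorem 3.** Suppose $\ker D=\{0\}$, so that $\mathcal V=\mathbb S$. The following hold for almost every game.

(a) System (4) with $\epsilon=0$ has finitely many solutions. Each extends to one smooth branch of equilibria for small $\epsilon>0$, along which $E=\Pi_{\ker A}+O(\epsilon)$. For small $\epsilon$ there are no other equilibria. Hence the survivors are exactly the projections $\Pi_{\ker A}$.

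(b) The largest rank of a survivor equals the largest rank of a stable matrix.

We first rule out solutions that escape to infinity.

**Lemma 2.** For almost every $V\in\mathbb S^m$, the solutions of (4) with $\epsilon\in[0,1]$ form a bounded set.

**Proof.** From $A^2U_i=-V_iU_i$ and (5),
$$A-\epsilon I=-\sum_iV_iU_i,\qquad A^3-\epsilon A^2=\sum_iV_iU_iV_i .$$
With $\zeta=\operatorname{Tr}U$, the second identity gives $\|A\|=O(1+\zeta^{1/3})$. Also $UV_iU\succeq-(AU)^2\succeq-I$. If the solutions are unbounded, then $\zeta\to\infty$ along a sequence. A limit point $(\bar U_i)$ of $(U_i/\zeta)$, with sum $\bar U$, satisfies
$$\bar U_i\succeq O,\quad \operatorname{Tr}\bar U=1,\quad \sum_iV_i\bar U_i=O,\quad \bar UV_i\bar U\succeq O. \tag{7}$$

By Fubini's theorem, it suffices to show that for fixed $V$, system (7) for $(V_i+tI)_i$ is solvable for only finitely many $t$. Otherwise, on some open interval there is a $C^1$ family of solutions $\bar U_i(t)$ whose sum has constant rank. Let $\Pi(t)$ be the projection onto the range of the sum. Fix $t_0$ in the interval and set
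$$g(t)=\sum_i\operatorname{Tr}\big(\Pi(t)(V_i+tI)\Pi(t)\bar U_i(t_0)\big).$$
By (7), $g\ge0$ and $g(t_0)=0$, so $g'(t_0)=0$. But $\Pi(t_0)\bar U_i(t_0)=\bar U_i(t_0)$, and hence
$$g'(t_0)=2\operatorname{Tr}\Big(\Pi'(t_0)\sum_i(V_i+t_0I)\bar U_i(t_0)\Big)+\operatorname{Tr}\bar U(t_0)=1 .$$
This is a contradiction. ∎

**Proof of Theorem 3.** (a) Put $T_i=U_i-(A^2+V_i)$. The first three conditions of (4) say that $U_i=T_i^+$ and $A^2+V_i=T_i^-$. Define
$$F(A,T)=A-\tfrac12(A^2U+UA^2)\ \text{ with }U=\sum_iT_i^+,\qquad \Psi(A,T)=(T_i^--A^2)_{i\in[m]} .$$
Then (4) is the equation $(F,\Psi)=(\epsilon I,V)$.

Fix the inertia of each $T_i$. The corresponding tuples form a manifold $\mathcal T$, and $F,\Psi$ are smooth on $\mathbb S\times\mathcal T$. The dimension of $\mathcal T$ is $\dim\mathbb S^m$ if all $T_i$ are nonsingular, and is smaller otherwise.

We claim that $F$ is a submersion at each of its zeros. Let $X\in\mathbb S$ be orthogonal to the image of $dF$. For $C=I+tB$, with $B$ arbitrary and $t$ small, the tuple
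$$\big(CT_i^+C^\top-C^{-\top}T_i^-C^{-1}\big)_i$$
lies in $\mathcal T$ and has positive parts $CT_i^+C^\top$. It moves $U$ in the direction $BU+UB^\top$. Orthogonality for all $B$ gives $U(A^2X+XA^2)=O$. Multiplying on the left by $A^2$ and using $A^2U=A$, we obtain $a_j(a_j^2+a_k^2)X_{jk}=0$ in an eigenbasis of $A$. Thus $AX=XA=O$. The derivative of $F$ when $A$ moves in the direction $X$ is then $X$ itself, so $X=O$. This proves the claim.

Consequently $F^{-1}(O)\subset\mathbb S\times\mathcal T$ is a manifold of dimension $\dim\mathcal T$, or is empty. By Sard's theorem, almost every $V$ is a regular value of $\Psi$ on each of these finitely many manifolds. For such $V$, every solution with $\epsilon=0$ has all $T_i$ nonsingular, and $(F,\Psi)$ is a local diffeomorphism there.

These solutions are therefore isolated. They form a closed set, which is bounded by Lemma 2, so they are finite in number. The inverse function theorem gives a locally unique smooth branch through each, and $E=I-AU$ is smooth along it. By Lemma 2 again, any sequence of solutions with $\epsilon\to0$ accumulates at a solution with $\epsilon=0$. Hence the branches contain all equilibria for small $\epsilon$.

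(b) Survivors are stable, so it suffices to find one of rank at least $k$, where $k\ge1$ is the largest rank of a stable matrix. For $1\le l\le p$, let
$$\mu_l(V)=\max_{\dim H=l}\ \min_i\lambda_{\min}(V_i|_H).$$
Adding $tI$ to every $V_i$ increases $\mu_l$ by $t$. So for almost every game all $\mu_l$ are nonzero, and all $V_i$ are nonsingular. Then $\mu_k>0$, and all $V_i$ are positive definite on some $k$-dimensional $H$. By a Schur complement, a large multiple of $\Pi_{H^\perp}$ is feasible in (6). Therefore (6), restricted to rank at most $p-k$, has a minimizer $Y=A^2$ with $A\succeq O$.

The matrix $C=I$ minimizes $\operatorname{Tr}(CYC^\top)^{1/2}$ subject to $CYC^\top+V_i\succeq O$. This objective equals $\operatorname{Tr}(AC^\top CA)^{1/2}$, so it is smooth near $I$, with derivative $B\mapsto\operatorname{Tr}(BA)$. The Fritz John conditions [19] give $\lambda\ge0$ and $U_i\succeq O$, not all zero, such that
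$$(A^2+V_i)U_i=O,\qquad \lambda A=2A^2U .$$
If $\lambda=0$, then $\sum_i\operatorname{Tr}(A^2U_i)=0$, so each $A^2U_i=O$. This gives $V_iU_i=O$ and hence $U_i=O$, which is impossible. We may thus take $\lambda=2$, and we obtain a solution of (4) with $\epsilon=0$ and $\dim\ker A\ge k$. By (a), $\Pi_{\ker A}$ survives. ∎

In the games covered by Theorem 3, every survivor is induced by the noiseless linear policies of [1]. Moreover, full revelation is the only survivor precisely when it is the only stable posterior.

## V. Separated Prices and the Sequential Algorithm

In our coordinates, Algorithm 3 of [1] with the order $1,\dots,m$ works as follows. Start from $H_0=\mathbb R^p$. At step $i$, let $B_i$ be the span of the eigenvectors of $V_i|_{H_{i-1}}$ with negative eigenvalues, and set $H_i=H_{i-1}\cap B_i^\perp$. The output has error covariance $\Pi_{H_m}$.

**Definition 3.** The order is *regular* if, for each $i$, $V_i|_H$ has exactly $\dim B_i$ negative eigenvalues for every subspace $H$ of the same dimension as $H_{i-1}$ and sufficiently close to it.

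The condition holds at step $i$ if $V_i|_{H_{i-1}}$ is nonsingular, or if it has as many negative eigenvalues as $V_i$. In particular, when $\ker D=\{0\}$, all $m!$ orders are regular for almost every game.

**Theorem 4.** Suppose that the order $1,\dots,m$ is regular. Consider any sequence of prices with
$$c_m\to0,\qquad c_i/c_{i+1}^2\to0\quad(i<m), \tag{8}$$
and any corresponding sequence of equilibria. Then $E\to\Pi_{H_m}$.

**Proof.** We split the spectrum of $K$ into bands and show that sender $i$ supplies the $i$th band.

Put $c_{m+1}=1$. Eventually $c_1<\dots<c_{m+1}$. Let $\rho_i=(c_{i+1}/\sqrt{c_i})^{1/(2p+2)}$, which tends to infinity. The interval $(1/c_{i+1},1/\sqrt{c_i})$ contains $p+1$ disjoint open intervals with endpoint ratio $\rho_i^2$. One of them, say $(\tau_i/\rho_i,\tau_i\rho_i)$, contains no eigenvalue of $K$. Then $\tau_1>\dots>\tau_m$ and
$$c_i\tau_i^2\to0,\qquad c_{i+1}\tau_i\to\infty. \tag{9}$$
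Let $S_i$ be the spectral projection of $K$ for $[1,\tau_i]$. Put $S_0=I$ and $P_i=S_{i-1}-S_i$. It suffices to treat subsequences along which all these projections converge.

From (3), we have $\|Z_j\|\le1$ and
$$\sum_jZ_jK=I-E,\qquad Z_jK=-c_j^{-1}Z_jV_jE. \tag{10}$$
We prove by induction on $i$ that
$$S_i\to\Pi_{H_i},\qquad \tau_i\|Z_i\|\to0. \tag{11}$$
Assume (11) for all indices from $1$ to $i-1$.

*Step 1: the other senders do not contribute to band $i$.* For $j>i$, (9) and (10) give $\|Z_jKP_i\|\le\|V_j\|/(c_j\tau_i)\to0$. For $j<i$, the induction hypothesis gives $\|Z_jKP_i\|\le\tau_j\|Z_j\|\to0$. Since $EP_i\to O$, the first identity in (10) yields
$$X:=Z_iKP_i=P_i+o(1). \tag{12}$$

*Step 2: the limiting band contains $B_i$.* Let $\bar P$ and $\bar S$ be the limits of $P_i$ and $S_i$, so that $\bar P+\bar S=\Pi_{H_{i-1}}$. By (3),
$$S_iV_iX=-c_iS_iK^2X,\qquad S_iV_iS_i\succeq-c_i\tau_i^2I .$$
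Using (9) and (12), we get $\bar SV_i\bar P=O$ and $\bar SV_i\bar S\succeq O$. So $\mathcal R(\bar S)$ is an invariant subspace of $V_i|_{H_{i-1}}$ on which this operator is positive semidefinite. Therefore $B_i\subseteq\mathcal R(\bar P)$, and eventually
$$\dim B_i\le\operatorname{rank}\bar P\le\operatorname{rank}X\le\operatorname{rank}Z_i. \tag{13}$$

*Step 3: it contains nothing else.* A unit vector $w\in\mathcal R(Z_i)$ satisfies $w=-c_i^{-1}E^2V_iw$. For $i\ge2$, this gives
$$\|(I-S_{i-1})w\|\le\|V_i\|/(c_i\tau_{i-1}^2)\to0 ,$$
and for $i=1$ the left side is zero. Hence the subspace
$$H=\mathcal R(Z_i)\oplus\big(H_{i-1}\cap\mathcal R(Z_i)^\perp\big)$$
eventually has the dimension of $H_{i-1}$ and converges to it. By Lemma 1, $V_i$ is negative definite on $\mathcal R(Z_i)$. Regularity now gives $\operatorname{rank}Z_i\le\dim B_i$. So equality holds throughout (13). It follows that $\mathcal R(\bar P)=B_i$, $\bar S=\Pi_{H_i}$ and $\mathcal R(Z_i)=\mathcal R(X)$.

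*Step 4: the multiplier is small.* Every $w\in\mathcal R(Z_i)$ has the form $Xv$ with $v\in\mathcal R(P_i)$. By (12), eventually $\|w\|\le2\|P_iw\|$ for all such $w$. The eigenvalues of $K$ in band $i$ are at least $\tau_i\rho_i$, so
$$\|Z_i\|\le2\|P_iZ_i\|=2\|EP_iX^\top\|\le\frac{2\|X\|}{\tau_i\rho_i}.$$
This proves (11).

Finally, (10) and (11) give $(I-E)S_m=\sum_jZ_jKS_m\to O$, while $\|E(I-S_m)\|\le1/\tau_m\to0$. Thus $E-S_m\to O$. ∎

A regular ordering in [1] therefore has a strategic meaning: it ranks the senders by the price of precision, or equivalently by channel quality. If two regular orders have different outputs, no single posterior can be approached under every way of sending the prices to zero.

## VI. Examples

In both examples, the coordinates of the state are independent standard Gaussians. The receiver estimates the first coordinate $z$, with cost $J_r=\mathbb E(z-u)^2$. Thus $J_r=1$ when it learns nothing about $z$.

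### A. Two opposed senders

Let $\boldsymbol x=(z,\theta)$, and let the senders' losses be $(\theta-u)^2$ and $(\theta+u)^2$. Then
$$V_1=\begin{bmatrix}1&-1\\-1&0\end{bmatrix},\qquad V_2=\begin{bmatrix}1&1\\1&0\end{bmatrix}.$$
Alone and at a vanishing price, sender 1 hides the direction $(\varphi,-1)$, where $\varphi=(1+\sqrt5)/2$. This gives $J_r\to(5+\sqrt5)/10\approx0.72$. The form $V_2$ is negative on that direction. By symmetry, both orders of the algorithm are regular and give full revelation.

**Proposition 2.** In this game:

(a) If $c_2\to0$ and $c_1/c_2^2\to0$, then $J_r\to0$ along all equilibria.

(b) If $c_1=c_2=\epsilon^2$ is small, the equilibrium is unique and $J_r=1-\epsilon+O(\epsilon^2)$.

(c) There is a sequence of prices and equilibria with $c_2\to0$, $c_1/c_2^2\to5/32$ and $J_r\to2/5$.

**Proof.** Part (a) follows from Theorem 4.

(b) If one sender is silent, the other plays its one-sender optimum. For small $\epsilon$, this violates the silent sender's condition $EV_iE\succeq-\epsilon^2I$. So $U_1,U_2\ne O$ in (4), and both matrices $A^2+V_i$ are singular. Subtracting their determinants shows that $A^2$ is diagonal. Hence $A=\operatorname{diag}(s,t)$ with $t=(1+s^2)^{-1/2}$.

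The two kernels are spanned by $(\pm t^2,1)$. Since $U=A^{-1}-\epsilon A^{-2}$ is diagonal, these vectors have equal weights in $U$, and $U_{11}=t^4U_{22}$. Using $s^2t^2=1-t^2$, this equation becomes
$$\epsilon=s+s^3-\frac{s^2}{\sqrt{1+s^2}} .$$
The right side vanishes at $0$ and has derivative at least $1-2s+3s^2>0$. It therefore determines $s$, and with it the equilibrium. Since $s=\epsilon+O(\epsilon^2)$, we obtain $J_r=\epsilon/s=1-s+O(s^2)=1-\epsilon+O(\epsilon^2)$.

(c) We choose $K$ first and then the prices. In the basis $v_0=(1,2)/\sqrt5$, $h_0=(2,-1)/\sqrt5$,
$$-V_1=\frac15\begin{bmatrix}3&1\\1&-8\end{bmatrix},\qquad -V_2=\begin{bmatrix}-1&-1\\-1&0\end{bmatrix}.$$
For large $\kappa$ and $\sigma\in[3,4]$, put
$$v=v_0\cos\tfrac\sigma\kappa+h_0\sin\tfrac\sigma\kappa,\qquad h=h_0\cos\tfrac\sigma\kappa-v_0\sin\tfrac\sigma\kappa,\qquad K=\kappa vv^\top+2hh^\top .$$
Let $c_i$ be the positive eigenvalue of $-EV_iE$, with eigenvector $\ell_i=v+t_ih$. The following limits, as $\kappa\to\infty$, are uniform in $\sigma$.

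The matrix $-EV_1E$ has determinant $-1/(4\kappa^2)$, and its negative eigenvalue tends to $-2/5$. Thus $\kappa^2c_1\to5/8$, and the second row of the eigenvector equation gives $\kappa t_1\to1/4$. In the basis $(v,h)$,
$$-\kappa EV_2E\to\frac12\begin{bmatrix}0&-1\\-1&\sigma\end{bmatrix}.$$
Writing $\beta(\sigma)=\sigma+\sqrt{\sigma^2+4}$, we get $t_2\to-\beta(\sigma)/2$ and $\kappa c_2\to\beta(\sigma)/4$.

The function $\beta$ is strictly increasing and $\beta(15/4)=8$. By the intermediate value theorem, we can choose $\sigma=\sigma(\kappa)\to15/4$ such that $(\kappa-1)t_1t_2=-1$.

Since $t_1>0>t_2$, there are $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=\kappa-1$ and $\alpha_1t_1+\alpha_2t_2=0$. They satisfy $\alpha_1t_1^2+\alpha_2t_2^2=-(\kappa-1)t_1t_2=1$. The matrices $G_i=\alpha_i\ell_i\ell_i^\top$ therefore sum to $K-I$, and they satisfy (2) by the choice of $c_i$. Finally, $\kappa c_2\to2$ and $E\to h_0h_0^\top/2$, which gives the stated limits. ∎

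Part (b) shows that the entry of an opposed sender can remove, in the limit, all the information that the receiver had about its target. Part (c) shows that (8) cannot be weakened to $c_i=O(c_{i+1}^2)$, or to any smaller exponent.

### B. Increasing the number of senders

Let $\boldsymbol x=(z,\theta_1,\dots,\theta_m)$ with $m\ge2$, and let sender $i$ have loss $(z+\theta_i-u)^2$. This is the fourth numerical example of [1] with zero correlation. In the standard basis $e_0,\dots,e_m$,
$$-V_i=e_0e_0^\top+e_0e_i^\top+e_ie_0^\top .$$
An equilibrium is *symmetric* if permuting the $\theta_i$ permutes the strategies accordingly.

**Proposition 3.** Let the prices vanish first, and then let $m\to\infty$.

(a) If the senders cooperate to minimize the sum of their costs at equal prices, then $J_r\sim m^{-1}$.

(b) At equal prices, symmetric equilibria exist, and all their limit points have $J_r\sim m^{-3}$.

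(c) Under (8), all equilibria give $J_r\sim\gamma2^{-m}$ for a constant $\gamma>0$.

**Proof.** For a matrix $\left[\begin{smallmatrix}\alpha&b\\b&0\end{smallmatrix}\right]$ with $b\ne0$, the unit eigenvector of the negative eigenvalue has squared first coordinate
$$\tfrac12\big(1-\alpha/\sqrt{\alpha^2+4b^2}\big). \tag{14}$$
Let $\bar e=m^{-1/2}\sum_{i\ge1}e_i$, and let $\mathcal P$ be the plane spanned by $e_0$ and $\bar e$.

(a) The matrix $-\sum_iV_i$ is supported on $\mathcal P$, with $\alpha=m$ and $b=\sqrt m$. Corollary 1(a) and (14) give the limiting cost $\frac12(1-\sqrt{m/(m+4)})\sim m^{-1}$.

(b) Minimize $\Phi$ over the permutation-invariant members of $\mathcal Y$. The gradient at a minimizer is invariant, so averaging competitors over permutations shows that it is stationary on all of $\mathcal Y$. Averaging the multipliers then gives a symmetric equilibrium.

Consider any symmetric equilibrium with $\epsilon\le1/2$. It has $A=A_{\mathcal P}\oplus aI$ on $\mathcal P\oplus\mathcal P^\perp$. By Lemma 1, $U_i=u_iu_i^\top$, and by symmetry the $u_i$ may be taken to have a common component $y\in\mathcal P$.

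Put $f_i=e_i-\bar e/\sqrt m$ and $y_0=e_0^\top y$. The $\mathcal P^\perp$-component of $(A^2+V_i)u_i=0$ gives $u_i=y+y_0f_i/a^2$. The remaining component and a Schur complement give
$$A_{\mathcal P}^2y=Ny,\qquad A_{\mathcal P}^2\succeq N,\qquad N=\begin{bmatrix}1+(1-1/m)a^{-2}&m^{-1/2}\\m^{-1/2}&0\end{bmatrix}.$$
Since $\sum_if_i=0$ and $\sum_if_if_i^\top=\Pi_{\mathcal P^\perp}$, we have $U=myy^\top\oplus(y_0^2/a^4)I$.

Thus $(A_{\mathcal P},myy^\top)$ solves (4) for one sender with matrix $-N$. Let $\sigma^2>1$ be the top eigenvalue of $N$, with unit eigenvector $n=(n_0,n_1)$. By Corollary 1(a), $A_{\mathcal P}$ has eigenvalue $\sigma$ on $n$ and $\epsilon$ on its orthogonal complement. Hence $myy^\top=(\sigma-\epsilon)\sigma^{-2}nn^\top$. The last equation of (4), restricted to $\mathcal P^\perp$, becomes
$$ma^2(a-\epsilon)=n_0^2(\sigma-\epsilon)/\sigma^2 .$$
Because $1/2\le n_0^2\le1$ and $1<\sigma^2\le2+a^{-2}$, this equation keeps $a$ bounded away from $0$ and $\infty$ as $\epsilon\to0$. Every limit point therefore satisfies
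$$ma^3\sigma=n_0^2,\qquad J_r=n_1^2=\frac{n_0^2}{m\sigma^4}.$$
Now let $m\to\infty$. The first equation gives $a\le m^{-1/3}\to0$, so $\sigma a\to1$ and $n_0^2\to1$. It follows that $ma^2\to1$, and $J_r\sim m^{-3}$.

(c) Let $\nu_i=\|\Pi_{H_i}e_0\|^2$, so that $\nu_0=1$. Inductively, $H_{i-1}$ contains $e_i,\dots,e_m$. The operator $-V_i|_{H_{i-1}}$ is supported on the plane spanned by $\Pi_{H_{i-1}}e_0$ and $e_i$, with $\alpha=\nu_{i-1}$ and $b=\sqrt{\nu_{i-1}}$. So $V_i|_{H_{i-1}}$ has one negative eigenvalue, as does $V_i$, and the order is regular. By (14),
$$\nu_i=\frac{\nu_{i-1}}2\left(1-\sqrt{\frac{\nu_{i-1}}{\nu_{i-1}+4}}\right).$$
Since $\nu_i\le2^{-i}$, the product of the factors in parentheses converges to some $\gamma>0$. By Theorem 4, the limiting cost is $\nu_m\sim\gamma2^{-m}$. ∎

## VII. Conclusion and Future Direction

With linear encoders and priced power, the multi-sender Gaussian game reduces to finding the stationary points of one matrix function. When prices vanish with fixed ratios, almost every game retains finitely many of its stable posteriors. When prices are separated as in (8) and the order is regular, only the corresponding output of the algorithm of [1] remains. The value of competition to the receiver can therefore depend on relative transmission costs even when all these costs are negligible.

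Three questions remain open. The exact description in Theorem 3 assumes that the receiver responds to all directions of the state; for other receivers, we have proved generic finiteness only. Proposition 1 protects our equilibria against smooth nonlinear deviations under the Fisher information cost, but we have not treated such deviations under the power cost, nor classified mixed or nonlinear equilibria. Finally, it would be useful to know whether the dynamic game of [1] has a variational principle like Theorem 1.
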